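\documentclass[twocolumn,amsmath,amssymb,pra]{revtex4}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\inte}{\mathrm{int}\,}
\newcommand{\spn}{\mathrm{span}\,}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Jordan state spaces from reciprocity under fair sampling:\\
a converse to Tsirelson's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two projective measurements that leave a quantum state unchanged have the same joint statistics in either order. We extend this reciprocity to lossy measurements whose detection probability may depend on the state but not on the setting (fair sampling). We prove that a finite-dimensional probabilistic system in which all effects are allowed obeys the extended reciprocity if and only if its states are those of a Euclidean Jordan algebra. No symmetry group, spectral decomposition or entropy is assumed. This gives a converse to Tsirelson's theorem: every other such system, paired with a suitable non-signalling partner, violates a weighted Tsirelson bound in a fair-sampled Bell test with two settings and two outcomes. Reciprocity is also equivalent to Holevo's bound for two letters and two outcomes, with equality for distinguishable letters, when this is imposed after every post-selection.
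\end{abstract}

\maketitle

Limits on information processing are usually derived from the Hilbert space formalism. Two basic examples are Holevo's bound on communication \cite{hol73} and Tsirelson's bounds on Bell correlations \cite{tsi80}. Kafri and Deffner \cite{kaf12} traced the first to a fluctuation theorem for two-time measurements and determined when it is saturated. Their derivation uses projectors and trace inequalities, so it leaves open how much of the formalism is really needed. One may ask, in the opposite direction, whether the behavior of two-time statistics already forces that formalism.

For Bell correlations the corresponding question goes back to Popescu and Rohrlich \cite{pop94}. Tsirelson's bound follows from information causality \cite{paw09}, from macroscopic locality \cite{nav10}, and from Holevo's bound together with strong subadditivity \cite{bar10}. Two locally quantum systems can share only quantum correlations, whatever non-signalling state joins them \cite{bbb10,aci10}. Janotta \emph{et al.}\ \cite{jan11} related Tsirelson's bound to self-duality of the local state space, and found that it also holds for the maximally entangled states of odd polygons. These results constrain correlations but do not recover the state space from them. Derivations of the Jordan-algebraic state spaces, which include real, complex and quaternionic quantum theory, have started from other premises. Among them are spectrality with strong symmetry \cite{bmu14,bar19}, embeddability in quantum theory \cite{mul23}, and various operational or entropic postulates \cite{har20,nak26,dme26,ent26,ret26}.

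This paper has two parts. In the first we isolate a time-reversal symmetry of two-time statistics, which we call reciprocity. It concerns only two binary measurements, which may be lossy under the usual condition of fair sampling \cite{ber10,ors20}. We show that, in finite dimension and with all effects allowed, reciprocity holds exactly for Jordan state spaces. The main idea is that reciprocity is a conservation law: it makes the smallest eigenvalue of a state constant along certain joint deformations of the state and the detector.

In the second part we turn to information theory. In the same setting, and again with fair sampling, we show that Tsirelson's bounds are equivalent to the Jordan structure. The same holds for Holevo's bound together with its equality condition.

\subparagraph{Two-time statistics and reciprocity}

A system is described by a closed convex cone $C$ of unnormalized states in a finite-dimensional real vector space $V$. The cone has interior points and contains no line. Its dual $C^*$ consists of the linear functionals that are non-negative on $C$, and $\leq$ denotes the order defined by either cone. A nonzero element is \emph{extreme} if it spans an extreme ray. States are normalized by a functional $u_0\in\inte C^*$. We assume throughout that every effect, that is, every $e$ with $0\leq e\leq u_0$, is allowed.

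We call $C$ a \emph{Jordan cone} if it is linearly isomorphic to the cone of squares of a Euclidean Jordan algebra. These cones are the direct sums of cones over Euclidean balls and cones of positive semidefinite matrices over the reals, the complex numbers, the quaternions or, for size three, the octonions. By the Koecher--Vinberg theorem \cite{far94}, $C$ is a Jordan cone if and only if it is self-dual for some inner product and its linear automorphisms act transitively on its interior.

A lossy binary measurement consists of effects $e$ and $f$, together with a no-click outcome. Its \emph{click effect} is $u=e+f\leq u_0$. Fair sampling means that the measurements being compared have the same click effect. Every element of $\inte C^*$ is a click effect after rescaling. All conditions below are scale invariant, so $u_0$ will drop out.

Let $\sigma\in\inte C$ and $u\in\inte C^*$. A \emph{splitting} of $(\sigma,u)$ is a pair $(x,e)$ such that
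\begin{equation}
\label{split}
\sigma=x+y,\quad u=e+f,\quad e(y)=f(x)=0,
\end{equation}
with $x,y\in C$ and $e,f\in C^*$. Here $x$ and $y$ are the two branches of a preparation, or of a first measurement, whose average is $\sigma$. The measurement $(e,f)$ identifies the branch without error whenever it clicks. Note that $e(\sigma)=e(x)=u(x)$.

Given two splittings $(x,e)$ and $(x',e')$ of the same pair, we can prepare with the first and measure with the second, or exchange the roles. We say that $C$ obeys \emph{reciprocity} if
\begin{equation}
\label{rec}
e'(x)=e(x')
\end{equation}
for any two splittings of any such pair $(\sigma,u)$. The marginals of the two protocols agree, so Eq.~\eqref{rec} says that their whole joint distributions agree,
$p_{m\to n}=\tilde p_{n\to m}$. Equivalently, the entropy production $\ln(p_{m\to n}/\tilde p_{n\to m})$ vanishes in every run.

For a quantum system without loss, splittings are projective measurements commuting with $\sigma$. Then
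$p_{m\to n}=\tr\{\Pi'_n\Pi_m\sigma\Pi_m\}$ is the two-time distribution of Ref.~\cite{kaf12} with trivial evolution.

\medskip\noindent
\textbf{Theorem 1.} \emph{A finite-dimensional cone $C$ as above obeys reciprocity, for all $\sigma\in\inte C$ and all click effects $u\in\inte C^*$, if and only if it is a Jordan cone.}
\medskip

One direction is short. In a Jordan cone, an automorphism turns $u$ into the trace, and we identify effects with elements of the algebra. Positive elements with zero inner product have zero Jordan product \cite{far94}. Equation~\eqref{split} therefore gives $e\circ\sigma=e\circ x=x$. Hence $e'(x)=\tr\{(e\circ e')\circ\sigma\}$, which is symmetric in the two splittings.

\subparagraph{Jordan structure from reciprocity}

We now assume Eq.~\eqref{rec}. This assumption is symmetric under exchanging $C$ and $C^*$, so each statement below has a dual.

\paragraph*{A conserved quantity}
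Let $\lambda(\sigma,u)$ be the largest number such that
\begin{equation}
\label{lam}
\lambda\, g(\psi)\leq g(\sigma)\,u(\psi)
\quad\text{for all } g\in C^*,\ \psi\in C.
\end{equation}
For a density matrix and $u=\tr$, this is the smallest eigenvalue. In general
\begin{equation}
\label{max}
\frac{1}{\lambda(\sigma,u)}=\max_{g,\psi}\frac{g(\psi)}{g(\sigma)\,u(\psi)},
\end{equation}
where $g$ and $\psi$ range over unit vectors in the two cones. Thus $\lambda$ is positive and continuous. It is also non-decreasing and homogeneous of degree one in each argument.

Call a pair of nonzero $g,\psi$ a \emph{contact} if it gives equality in Eq.~\eqref{lam}. The difference of the two sides is bilinear and non-negative. Hence any extreme summands of $g$ and $\psi$ again form a contact. Every contact defines a splitting,
\begin{equation}
\label{contact}
x'=\frac{\lambda\,\psi}{u(\psi)},\qquad e'=\frac{\lambda\, g}{g(\sigma)}.
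\end{equation}
Indeed, Eq.~\eqref{lam} gives $x'\leq\sigma$ and $e'\leq u$, and we have $e'(x')=e'(\sigma)=u(x')=\lambda$. For fixed $u$, the quantity $\lambda$ and this splitting are known \cite{haa14,har17}. What we add is to vary $\sigma$ and $u$ together.

Let $(x,e)$ be any splitting. For $t>0$ put $\sigma_t=tx+y$ and $u_t=e/t+f$. These are interior points, and $(tx,e/t)$ is a splitting of them. We claim that
\begin{equation}
\label{cons}
\lambda(tx+y,\,e/t+f)=\lambda(\sigma,u)\quad\text{for all }t>0.
\end{equation}

We use Danskin's theorem \cite{dan67}. Consider functions of $t$ indexed by a compact set, and suppose that they and their derivatives are jointly continuous. Then their maximum has a right derivative, equal to the largest derivative among the maximizers.

Take any contact $(g,\psi)$ of $(\sigma_t,u_t)$, with splitting $(x',e')$ given by Eq.~\eqref{contact}. Holding $g$ and $\psi$ fixed, we find
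\begin{equation}
t\frac{d}{dt}\ln\big[g(\sigma_t)\,u_t(\psi)\big]
=\frac{e'(tx)-(e/t)(x')}{\lambda(\sigma_t,u_t)}.
\end{equation}
This vanishes by reciprocity. The maximum in Eq.~\eqref{max} is therefore continuous with zero right derivative everywhere, which proves Eq.~\eqref{cons}.

\paragraph*{Faces}
For a splitting with $x,y\neq0$, define the faces
\begin{equation}
\label{faces}
\begin{split}
F&=\{\psi\in C:\ e(\psi)=0\},\\
G&=\{g\in C^*:\ g(x)=0\}.
\end{split}
\end{equation}
Both are nonzero and have dimension less than $\dim V$. By Eq.~\eqref{cons},
\begin{equation}
\lambda\, g(\psi)\leq\big[t\,g(x)+g(y)\big]\big[e(\psi)/t+f(\psi)\big].
\end{equation}
For $\psi\in F$, letting $t\to0$ gives $\lambda\psi\leq f(\psi)\,y$. For $g\in G$, letting $t\to\infty$ gives $\lambda g\leq g(y)f$. Writing $\mathrm{ri}$ for the relative interior, we obtain
\begin{equation}
\label{ri}
y\in\mathrm{ri}\,F,\qquad f\in\mathrm{ri}\,G.
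\end{equation}

Next we show that $F$ and $G$ are dual cones. Suppose $z\in F$ is strictly positive on $G\setminus\{0\}$. No nonzero element of $C^*$ vanishes on $x+z$, so $x+z$ is interior. Since $(x,e)$ is a splitting of $(x+z,u)$, Eq.~\eqref{ri} gives $z\in\mathrm{ri}\,F$.

Now let $d\in\spn F$ be non-negative on $G$. Every point $y+sd$ with $s\geq0$ is strictly positive on $G\setminus\{0\}$, because $g(y)=g(\sigma)$ there. This ray can therefore never meet the relative boundary of $F$. It stays in $F$, and so $d\in F$. Hence
\begin{equation}
\label{dual}
F=\{d\in\spn F:\ g(d)\geq0\text{ for all }g\in G\},
\end{equation}
and dually with $F$ and $G$ exchanged. Neither cone contains a line, so the pairing of their spans is non-degenerate. We may thus identify $G$ with $F^*$.

The cone $F$ inherits reciprocity. For any $\tilde y\in\mathrm{ri}\,F$ and $\tilde f\in\mathrm{ri}\,G$, the points $x+\tilde y$ and $e+\tilde f$ are interior. Every splitting of $(\tilde y,\tilde f)$ within $F$ and $G$ is also a splitting of $(x+\tilde y,e+\tilde f)$, so Eq.~\eqref{rec} applies.

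\paragraph*{Frames}
A \emph{frame} is a list of pairs $(\psi_i,q_i)$, $i=1,\dots,k$, of extreme elements of $C$ and $C^*$ such that
\begin{equation}
q_i(\psi_j)=\delta_{ij}
\end{equation}
and both $\sum_i\psi_i$ and $\sum_iq_i$ are interior. We have $k=1$ exactly when $\dim V=1$.

Every interior pair $(\sigma,u)$ is diagonal in some frame,
\begin{equation}
\label{diag}
\sigma=\sum_i c_i\psi_i,\qquad u=\sum_i q_i,\qquad c_i>0.
\end{equation}
Moreover, $q_1$ and $\psi_1$ can be chosen proportional to any given contact of extreme elements, and then $c_1=\lambda(\sigma,u)$. This is trivial in dimension one. In higher dimension, let $(x,e)$ be the splitting of that contact, and put $\psi_1=x/\lambda$ and $q_1=e$. The remaining pairs come from diagonalizing $(y,f)$ in $F$, by induction on the dimension.

We record two consequences of Eqs.~\eqref{ri} and \eqref{dual} for $k\geq2$. First, removing $(\psi_1,q_1)$ from a frame leaves a frame of the face $F$ on which $q_1$ vanishes. Conversely, adding this pair to any frame of $F$ gives a frame of $C$. Second, the face of $C$ on which $\sum_{i\neq1}q_i$ vanishes contains $\psi_1$ in its relative interior, so it is just the ray of $\psi_1$. Dually, only multiples of $q_1$ in $C^*$ vanish on $\sum_{i\neq1}\psi_i$.

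To each frame we attach the function
\begin{equation}
\Lambda(c)=\lambda\Big(\sum_ic_i\psi_i,\ \sum_iq_i\Big),\qquad c_i>0.
\end{equation}
By Eq.~\eqref{cons}, it is unchanged by the rescalings $(\psi_i,q_i)\to(t_i\psi_i,q_i/t_i)$. For $A_i,B_i\geq0$, the infimum of $(\sum_iA_it_i)(\sum_iB_i/t_i)$ over positive $t_i$ is $(\sum_i\sqrt{A_iB_i})^2$. Taking this infimum in Eq.~\eqref{lam} yields
\begin{equation}
\label{sqrt}
\sqrt{\Lambda(c)}=\inf_{g(\psi)=1}\ \sum_i\sqrt{c_i}\,\sqrt{g(\psi_i)\,q_i(\psi)}.
\end{equation}
Thus $\sqrt\Lambda$ is concave and homogeneous of degree one in the vector $(\sqrt{c_i})$.

Since $0<\Lambda(c)\leq\min_ic_i$, the function $\Lambda$ attains a maximum $\Lambda^*$ on the open simplex $\sum_ic_i=1$. The maximizer $c^*$ is unique. Otherwise we would have two distinct maximizing unit vectors $(\sqrt{c_i})$, and their normalized midpoint would give a larger value.

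\paragraph*{Comparing frames}
Call two frames of equal length \emph{neighbors} if, for some set of indices $A$, the following hold.
\begin{itemize}
\item For $i\in A$ we have $q_i'=q_i$, and $g(\psi'_i)=g(\psi_i)$ for every $g\in C^*$ vanishing on $\sum_{l\notin A}\psi_l$.
\item For $i\notin A$ we have $\psi_i'=\psi_i$, and $q_i'(\psi)=q_i(\psi)$ for every $\psi\in C$ on which $\sum_{l\in A}q_l$ vanishes.
\end{itemize}
We claim that neighbors have the same function $\Lambda$.

Fix $c$. Let $x$ and $y$ be the sums of $c_i\psi_i$ over $A$ and over its complement, and let $e$ and $f$ be the corresponding sums of $q_i$. The second frame has the same $y$ and $e$, with $x'$ and $f'$ in place of $x$ and $f$. For $\epsilon>0$, the vector $w=(1+\epsilon)x-x'$ is strictly positive on every nonzero $g\in C^*$ with $g(y)=0$. By compactness, $\epsilon y+tw\in C$ for all small $t>0$. With the dual argument, this gives
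\begin{equation}
\begin{split}
tx'+y&\leq(1+\epsilon)(tx+y),\\
e/t+f'&\leq(1+\epsilon)(e/t+f)
\end{split}
\end{equation}
for small $t$. Monotonicity of $\lambda$ and Eq.~\eqref{cons} imply $\Lambda'(c)\leq(1+\epsilon)^2\Lambda(c)$. Letting $\epsilon\to0$ and exchanging the frames proves the claim.

Now take any two frames and indices with $q'_j(\psi_i)>0$. Such indices exist, because $\sum_jq_j'$ is interior. We show by induction on the dimension that a chain of rescalings, permutations and passages to a neighbor leads from the first frame to the second, carrying position $i$ to position $j$.

In dimension one a rescaling suffices. Otherwise, permute and rescale so that $i=j=1$ and $q_1'(\psi_1)=1$. Let $F,F'\subset C$ be the faces on which $q_1,q_1'$ vanish. Let $G,G'\subset C^*$ be the faces vanishing on $\psi_1,\psi'_1$. By the statement about rays above, both
\begin{equation}
\psi_1+\sum_{l\neq1}\psi_l'\qquad\text{and}\qquad q_1'+\sum_{l\neq1}q_l
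\end{equation}
are interior. The pair $(\psi_1,q_1')$ is a splitting of them. Consequently $F$ and $F'$ are both dual to $G$, and $G$ and $G'$ are both dual to $F'$. We proceed in three steps.

First, replace $q_1$ by $q_1'$, and replace each $\psi_l$, $l\neq1$, by the element of $F'$ that agrees with it on $G$. This correspondence is a linear isomorphism from $F$ to $F'$, so the result is a frame. It is a neighbor, with $A=\{2,\dots,k\}$, since $q_1$ and $q_1'$ agree on the ray of $\psi_1$.

Second, replace $\psi_1$ by $\psi_1'$, and replace each $q_l$, $l\neq1$, by the element of $G'$ that agrees with it on $F'$. By the dual argument this gives a neighbor, with $A=\{1\}$.

Third, the first pairs now coincide, and the remaining pairs form two frames of $F'$. By induction a chain connects them within $F'$. Neighbors in $F'$ remain neighbors in $C$ when we add the first pair and put its index in $A$. The first condition survives because each $g\in C^*$ restricts to an element of $(F')^*$. The second survives because it now involves only vectors $\psi\in F'$. This completes the induction.

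It follows that all frames have the same length $k$, and the same function $\Lambda$ up to the order of its arguments. In particular they share the maximum $\Lambda^*$. By uniqueness, their maximizers satisfy
\begin{equation}
\label{type}
q_j'(\psi_i)>0\quad\Longrightarrow\quad c^*_i=c'^*_j.
\end{equation}

\paragraph*{The maximally mixed state}
Fix a frame and put $\sigma=\sum_ic_i^*\psi_i$ and $u=\sum_iq_i$. Then $u(\sigma)=1$ and $\lambda(\sigma,u)=\Lambda^*$. For each $i$ and small $s>0$, maximality gives
\begin{equation}
\lambda(\sigma-s\psi_i,u)\leq(1-s)\Lambda^*.
\end{equation}
By Danskin's theorem, some contact of $(\sigma,u)$ must have $g(\psi_i)>0$. Passing to summands, we may assume that it consists of extreme elements.

Diagonalize $(\sigma,u)$ in a second frame that starts with this contact. Its weights $c'$ sum to one and attain the value $\Lambda^*$, so $c'=c'^*$. We also have $c_1'=\Lambda^*$ and $q_1'(\psi_i)>0$. Equation~\eqref{type} now gives $c_i^*=\Lambda^*$. Since $i$ was arbitrary, all these numbers equal $1/k$. Thus every frame satisfies
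\begin{equation}
\label{one}
\lambda\Big(\sum_i\psi_i,\ \sum_iq_i\Big)=1.
\end{equation}

Fix any $u\in\inte C^*$, and call a frame a \emph{$u$-frame} if $\sum_iq_i=u$. The effects occurring in $u$-frames span $V^*$. Indeed, Eqs.~\eqref{lam} and \eqref{diag} show that $\lambda(\sigma,u)$ is the minimum of $q(\sigma)$ over these effects. If they all vanished on some $d\neq0$, then $\lambda$ would be constant on the part of the line $\sigma+\mathbb{R}d$ inside $\inte C$. This is impossible, since the line reaches the boundary, where $\lambda$ tends to zero.

Let $\one=\sum_i\psi_i$ for one $u$-frame. For any other $u$-frame, Eqs.~\eqref{lam} and \eqref{one} give $q_j'(\one)\geq1$. These $k$ numbers sum to $u(\one)=k$, so each equals one. Since the effects span $V^*$, these values determine $\one$. Hence all $u$-frames have the same sum $\one$.

Applying Eq.~\eqref{diag} to $v+s\one$ with $s$ large, we see that every $v\in V$ can be written as $v=\sum_iv_i\psi_i$ in some $u$-frame.

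\paragraph*{Self-duality and homogeneity}
Every pair in every $u$-frame is now a splitting of the single pair $(\one,u)$. Reciprocity gives
\begin{equation}
\label{sym}
q(\psi')=q'(\psi)
\end{equation}
for any two of them. The vectors $\psi$ span $V$. By Eq.~\eqref{sym}, any linear relation among them also holds among their partners $q$. Hence $\psi\mapsto q$ extends to a linear map $J_u:V\to V^*$.

The form $\langle v,w\rangle=(J_uv)(w)$ is symmetric, and $\langle v,v\rangle=\sum_iv_i^2$, so it is an inner product. Both $v\in C$ and $J_uv\in C^*$ are equivalent to all $v_i$ being non-negative. Thus $J_u(C)=C^*$, and $C$ is self-dual.

Finally, take any interior point $\sigma=\sum_ic_i\psi_i$, written in a $u$-frame, and put $u'=\sum_i\sqrt{c_i}\,q_i$. The pairs $(\psi_i/\sqrt{c_i},\sqrt{c_i}\,q_i)$ form a $u'$-frame, so $J_{u'}\psi_i=c_iq_i$. Therefore
\begin{equation}
J_u^{-1}J_{u'}\,\one=\sigma.
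\end{equation}
The map $J_u^{-1}J_{u'}$ is a linear automorphism of $C$, so the automorphisms act transitively on the interior. The Koecher--Vinberg theorem completes the proof of Theorem~1.

\subparagraph{Tsirelson's bounds}

Let Bob hold the system $C$, and let Alice hold an arbitrary non-signalling device. Her setting $i$ has two outcomes, which leave Bob with unnormalized states $x_i,y_i\in C$. The only constraint is that $x_i+y_i=\sigma$ does not depend on $i$. Bob's setting $j$ is a lossy measurement $(e_j,f_j)$ whose click effect $u$ does not depend on $j$. We call this a \emph{fair-sampled Bell test}. Conditioned on a click, its correlators are
\begin{equation}
E_{ij}=\frac{(e_j-f_j)(x_i-y_i)}{u(\sigma)}.
\end{equation}

Tsirelson's theorem \cite{tsi80} states that a matrix of correlators has a quantum realization if and only if $E_{ij}=a_i\cdot b_j$ for vectors in a Euclidean unit ball. For any angle $\alpha$, the vectors $b_1\cos\alpha+b_2\sin\alpha$ and $b_2\cos\alpha-b_1\sin\alpha$ have squared lengths summing to at most two. Quantum correlators therefore obey
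\begin{equation}
\label{tsi}
(E_{11}+E_{22})\cos\alpha+(E_{12}-E_{21})\sin\alpha\leq2.
\end{equation}
For $\alpha=\pi/4$ this is the bound $2\sqrt2$ on the CHSH expression. The whole family is equivalent to Uffink's quadratic inequality \cite{uff02}.

\medskip\noindent
\textbf{Theorem 2.} \emph{For a finite-dimensional system with all effects allowed, the following are equivalent.}
\begin{enumerate}
\item[(a)] \emph{$C$ is a Jordan cone.}
\item[(b)] \emph{Every fair-sampled Bell test, with any finite number of settings, has quantum correlators.}
\item[(c)] \emph{Every fair-sampled Bell test with two settings per party obeys Eq.~\eqref{tsi} for all $\alpha$.}
\end{enumerate}

For (a)$\Rightarrow$(b) we adapt the inner product argument of Ref.~\cite{jan11}. By continuity we may take $\sigma$ and $u$ interior. After an automorphism and a rescaling, $u$ is the trace and $u(\sigma)=1$. The quadratic representation $H$ of $\sigma^{1/2}$ is symmetric and positive definite, maps $C^*$ onto $C$, and satisfies $Hu=\sigma$ \cite{far94}.

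Use the inner product $a\cdot b=a(Hb)$ on $V^*$. If $u\pm a\in C^*$, then $(u+a)\cdot(u-a)\geq0$, which means $a\cdot a\leq1$. This applies to $a_i=H^{-1}(x_i-y_i)$ and to $b_j=e_j-f_j$. Since $E_{ij}=a_i\cdot b_j$, statement (b) follows. We have already seen that (b) implies (c).

If $C$ is not a Jordan cone, Theorem~1 supplies two splittings that violate Eq.~\eqref{rec}. Use them as the two settings of both parties. Then $E_{11}=E_{22}=1$, whereas
\begin{equation}
\delta=E_{12}-E_{21}=\frac{4\,[e'(x)-e(x')]}{u(\sigma)}\neq0.
\end{equation}
For a suitable $\alpha$, the left side of Eq.~\eqref{tsi} equals $\sqrt{4+\delta^2}>2$. Hence (c) implies (a).

Macroscopically local correlations have quantum correlators \cite{nav10}. Requiring macroscopic locality of all fair-sampled tests therefore also forces a Jordan cone.

\subparagraph{Holevo's bound}

Conditioning on the click effect $u$ turns an ensemble into one on the post-selected state space
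$\Omega_u=\{\rho\in C:u(\rho)=1\}$. Consider two letters $\rho_1,\rho_2\in\Omega_u$ with probabilities $\pi_j$ and average $\bar\rho$, read by the measurement $(e,u-e)$. Let $h$ be the binary entropy. The mutual information and the Holevo quantity of a function $S$ on $\Omega_u$ are
\begin{equation}
\begin{split}
I&=h(e(\bar\rho))-\sum_j\pi_j\,h(e(\rho_j)),\\
\chi&=S(\bar\rho)-\sum_j\pi_j\,S(\rho_j).
\end{split}
\end{equation}
The inequality $I\leq\chi$ can hold for a suitable $S$ even on a square state space \cite{kim16}. Its equality condition is what leads to reciprocity.

\medskip\noindent
\textbf{Theorem 3.} \emph{A finite-dimensional cone $C$, with all effects allowed, is a Jordan cone if and only if, for every $u\in\inte C^*$, there is a real function $S$ on $\Omega_u$ with the following properties. The bound $I\leq\chi$ holds for all two-letter ensembles and binary measurements, and equality holds whenever $e(\rho_1)=1$ and $e(\rho_2)=0$.}
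\medskip

In a Jordan cone we may take $u=\tr$ and $S(\rho)=-\tr\{\rho\ln\rho\}$. By the Shirshov--Cohn theorem \cite{han84}, the unital subalgebra generated by $\rho_1$ and $\rho_2$ has no octonionic $3\times3$ summand. Each of its simple summands is thus represented by complex Hermitian matrices, and on that summand $\tr$ is a positive multiple $\kappa_\beta$ of the matrix trace.

Replace $e$ by its orthogonal projection onto the subalgebra. This preserves the outcome probabilities, and the result is an effect because the subalgebra has a self-dual cone. The matrices $\bigoplus_\beta\kappa_\beta\rho_\beta$ are density matrices whose entropy differs from $S(\rho)$ by a linear function. The quantum inequalities $I\leq\chi\leq h(\pi_1)$ \cite{hol73,kaf12,nie00} now give both properties.

\paragraph*{Equality conditions}
For the converse we derive Eq.~\eqref{rec}. Normalize $u(\sigma)=1$ and take two splittings, with weights $p=u(x)$ and $p'=u(x')$. We may assume that both weights lie in $(0,1)$, since otherwise Eq.~\eqref{rec} is automatic. Put $v=x-p\sigma$ and $v'=x'-p'\sigma$, and define, near the origin,
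\begin{equation}
\varphi(s,t)=-S(\sigma+sv+tv').
\end{equation}
The bound says that $\varphi+h(e(\sigma+sv+tv'))$ is convex. The equality condition says that this function is affine on the axis $t=0$. The same holds for $e'$ on the axis $s=0$.

In particular, $\varphi$ is convex, and it is smooth along both axes. Subtract a supporting affine function, so that $\varphi\geq\varphi(0,0)=0$. Then $\varphi=O(s^2+t^2)$ on the axes, and by convexity this holds throughout a neighborhood of the origin. The convex functions $\varphi(\epsilon s,\epsilon t)/\epsilon^2$ are therefore locally uniformly bounded. Along a sequence $\epsilon\to0$ they converge to a function $N$ on $\mathbb{R}^2$. Expanding $h$ shows that
\begin{equation}
N(s,t)-\frac{e(sv+tv')^2}{2p(1-p)}
\end{equation}
is convex and vanishes on the axis $t=0$.

A finite convex function on the plane that is constant on one line is constant on each parallel line. Since $e(v)=p(1-p)$, it follows that
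\begin{equation}
N(1,1)-N(1,0)-N(0,1)=e(v').
\end{equation}
The same argument for the second splitting gives $e'(v)$ on the right. Thus $e(x')-pp'=e'(x)-pp'$, which is reciprocity. Theorem~1 completes the proof.

\subparagraph{Concluding remarks}

For finite-dimensional systems with all effects allowed, we showed that reciprocity under fair sampling is equivalent to the Jordan structure of the state space. In this setting Tsirelson's bounds, imposed for every non-signalling partner, determine that structure, and two settings with two outcomes suffice. Selecting complex quantum theory among the Jordan theories needs further input, such as local tomography and the existence of a qubit \cite{bar14}.

Two questions remain open. The proof uses click effects arbitrarily close to the boundary of $C^*$, so it does not decide whether reciprocity for lossless measurements is enough. It also uses the whole family \eqref{tsi}, and we do not know whether the single CHSH bound $2\sqrt2$ already forces a Jordan cone under fair sampling.

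\end{document}
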